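# Rates of Convergence Inherited by Inexact Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the speed of the exact proximal point method survives when subproblems are solved with a fixed relative tolerance $\delta\in(0,1)$. Take a linear maximal monotone operator on a Hilbert space, a constant regularization parameter and a common starting point, and measure the distance to the solution set. The classical inexact method can then be arbitrarily slow. The hybrid extragradient–proximal method without $\varepsilon$-enlargement inherits every rate $O(n^{-p})$ with $p<(1-\delta^2)/2$. With the enlargement, it inherits every rate $O((\log n)^{-p})$ with $p<\log_2(1/\delta)$. Above these thresholds the best guaranteed orders are exactly $n^{-(1-\delta^2)/2}$ and $(\log n)^{-\log_2(1/\delta)}$, even when the exact method terminates in one step. In contrast, contraction factors taken in the worst case over starting points are stable for every maximal monotone operator with a zero: over any number of steps, a factor $q$ for the exact method becomes at most $(q+\delta)/(1+q\delta)$ for the hybrid method.

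**Keywords:** Maximal monotone operator, proximal point method, relative error, enlargement, rate of convergence, saturation.

## 1 Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are concerned with the inclusion

$$0\in T(x),$$

whose solution set $S$ is assumed nonempty. We write $\rho(x)=\operatorname{dist}(x,S)$. Given parameters $c_k>0$, the *exact* proximal point method generates

$$z^{k+1}=(I+c_kT)^{-1}z^k. \tag{1}$$

In computations the resolvent has to be approximated. Fix a tolerance $\delta\in(0,1)$. In the *classical* inexact method of Rockafellar [13], the approximation itself becomes the next iterate:

$$v^{k+1}\in T(x^{k+1}),\quad r^k=c_kv^{k+1}+x^{k+1}-x^k,\quad \|r^k\|\le\delta\|x^{k+1}-x^k\|. \tag{2}$$

The convergence theory of [13] requires summable tolerances. The *hybrid* method of Solodov and Svaiter [14] (see also [15]) works with a fixed tolerance, at the price of an extragradient step:

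$$\begin{gathered}v^k\in T^{\varepsilon_k}(y^k),\quad r^k=c_kv^k+y^k-x^k,\quad x^{k+1}=x^k-c_kv^k,\\ \|r^k\|^2+2c_k\varepsilon_k\le\delta^2\|y^k-x^k\|^2.\end{gathered} \tag{3}$$

Here $\varepsilon_k\ge0$, and $T^\varepsilon$ is the enlargement of Burachik, Iusem and Svaiter [6]:

$$T^\varepsilon(y)=\{v\mid \langle v-v',y-y'\rangle\ge-\varepsilon\ \text{ whenever } v'\in T(y')\}.$$

The scheme (3) contains the forward–backward, Tseng and Korpelevich methods [12, 17].

The two inexact methods were compared in [16], assuming that $T^{-1}$ is Lipschitz continuous at zero with modulus $a$. The exact method then contracts locally by the factor $\mu_k=a/\sqrt{a^2+c_k^2}$, and [16] gives the factor

$$\frac{\mu_k+\delta}{1+\mu_k\delta} \tag{4}$$

for the hybrid method, whether or not the enlargement is used. Tight factors for exact and relaxed iterations under this assumption were found in [19, 7]. Weaker growth conditions are treated in [11, 10]. Without growth conditions, there are complexity bounds for residuals [12] and objective values [3], and results on approximate solutions under bounded errors [8]. The theory of almost-orbits [2] transfers convergence from an exact process to a perturbed one, but does not address rates.

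These rate estimates concern classes of problems. To our knowledge, the following more direct question has not been studied. *If the exact method converges at a certain rate on a given problem, what rate does an inexact method inherit on that problem?*

For linear $T$, constant $c_k$ and a common starting point, the answer involves the exponents

$$p_0=\frac{1-\delta^2}{2},\qquad p_1=\log_2\frac1\delta .$$

The classical method inherits no rate. The hybrid method with $\varepsilon_k=0$ inherits polynomial rates, which saturate at $n^{-p_0}$. The general hybrid method inherits logarithmic rates, which saturate at $(\log n)^{-p_1}$. (We borrow the word "saturation" from regularization theory; see [5].) Thus the errors $\|r^k\|^2$ and $2c_k\varepsilon_k$, which are interchangeable in (3) and in the derivation of (4), have very different long-term effects.

Section 2 gives the negative result for the classical method, and shows that for nonlinear operators the hybrid method also inherits no rate from a single exact sequence. Section 3 proves that worst-case factors are always inherited by the hybrid method. This extends (4) to arbitrary operators and any number of steps. Sections 4 and 5 contain the two saturation theorems.

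## 2 Two cases in which no rate is inherited

Except in Section 3, we assume that $c_k$ is constant. After rescaling $T$ and $\varepsilon_k$, we may take $c_k=1$. Put

$$J=(I+T)^{-1},\qquad N=2J-I.$$

By Minty's theorem (see [4]), $T\mapsto N$ is a bijection between maximal monotone operators and nonexpansive maps of $\mathcal H$, and $v\in T(y)$ if and only if $y-v=N(y+v)$. The set $S$ is closed and convex, and consists of the fixed points of $N$. We call $T$ *linear* if its graph is a linear subspace, or equivalently if $N$ is linear. Such an operator may be unbounded or multivalued. Affine operators reduce to this case by translation.

The classical step is $x^{k+1}=J(x^k+r^k)$. The hybrid step with $\varepsilon_k=0$ is

$$y^k=J(x^k+r^k),\qquad x^{k+1}=y^k-r^k. \tag{5}$$

In the following examples only the first subproblem is solved inexactly, so summable tolerances would not help.

**Theorem 1** *Let $\eta_n>0$ and $\eta_n\to0$. In each of the following cases there are a space $\mathcal H$, an operator $T$ and a sequence $\{x^n\}$ such that $Jx^0\in S$, but $\rho(x^n)\ge\eta_n$ for all large $n$:*

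*(a) $T$ is linear and $\{x^n\}$ satisfies (2);*

*(b) $T$ may be nonlinear and $\{x^n\}$ satisfies (3) with $\varepsilon_k=0$.*

**Proof.** Choose integers $0<k_1<k_2<\cdots$ such that $\eta_n\le2^{-i}$ for $n\ge k_i$. On $\ell^2$, let $J_0=\operatorname{diag}(2^{-1/k_i})$ and $u=(2^{2-i})_{i\ge1}$. For $k_{i-1}\le n<k_i$ we have

$$\|J_0^nu\|\ge2^{1-i}\ge\eta_n .$$

Put $R=\|u\|$, $L=R+2R/\delta$, $\mathcal H=\mathbb R\times\ell^2$ and $x^0=(L,0)$.

(a) Take $J(t,w)=(0,J_0w)$, so that $S=\{0\}$ and $Jx^0=0$. The error $r^0=(0,u)$ is admissible because $R\le\delta L$. Continuing with exact steps gives $x^n=(0,J_0^nu)$.

(b) Define $N(t,w)=(-t,(2J_0-I)w)$ at $(L,0)$ and on the set $\{|t|\le R,\ \|w\|\le R\}$. Define also $N(L+2R,0)=(-L,2u)$. To see that this map is nonexpansive, only pairs containing the last point need checking. For its pair with $(L,0)$, both distances equal $2R$. For the other pairs $L-t\ge2R$, and the squared distance between the images is at most

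$$(L-t)^2+9R^2\le(L-t+2R)^2 .$$

By Kirszbraun's theorem (see [4]), $N$ extends to a nonexpansive map of $\mathcal H$. The origin is an isolated point of the convex set $S$, so $S=\{0\}$. Again $Jx^0=0$.

Taking $r^0=(2R,0)$ in (5) gives $y^0=(R,u)$ and $x^1=(-R,u)$. This step is admissible, since $2R=\delta(L-R)\le\delta\|y^0-x^0\|$. Exact steps then give $x^n=(0,J_0^{n-1}u)$ for $n\ge2$. □

## 3 Worst-case convergence of the hybrid method

In this section $T$ and $\{c_k\}$ are arbitrary. For sequences satisfying (1) and (3) with the same parameters, write

$$g^k=z^{k+1}-z^k,\qquad d^k=y^k-x^k,\qquad \kappa=\frac{\delta^2}{1-\delta^2}.$$

The proof of [16, Theorem 2] compares a hybrid step with a solution, and also with the exact step from the same point. Both comparisons are cases of inequality (8) below.

**Lemma 1** *For every $n$,*

$$(1-\delta^2)\sum_{k<n}\|d^k\|^2\le\rho(x^0)^2-\rho(x^n)^2,\qquad \sum_{k<n}\|g^k\|^2\le\rho(z^0)^2-\rho(z^n)^2, \tag{6}$$

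$$\|x^n-z^n\|^2\le\|x^0-z^0\|^2+\kappa\min\{\rho(x^0)^2-\rho(x^n)^2,\ \rho(z^0)^2-\rho(z^n)^2\}. \tag{7}$$

**Proof.** Put $u=x^k-z^k$, $w=c_kv^k+g^k$ and $b=y^k-z^{k+1}$. Since $-g^k/c_k\in T(z^{k+1})$, we have $\langle w,b\rangle\ge-c_k\varepsilon_k$. Also $w+b-u=r^k$. The identity

$$\|u-w\|^2+\|b-u\|^2=\|u\|^2+\|w+b-u\|^2-2\langle w,b\rangle$$

and the criterion in (3) therefore give

$$\|x^{k+1}-z^{k+1}\|^2+\|d^k-g^k\|^2\le\|x^k-z^k\|^2+\delta^2\|d^k\|^2. \tag{8}$$

Summing (8) for the constant exact sequence $z^k=P_Sx^0$ proves the first inequality in (6). The second is its case $\delta=0$. Finally,

$$\delta^2\|d\|^2-\|d-g\|^2\le\min\{\delta^2\|d\|^2,\ \kappa\|g\|^2\}$$

for all vectors $d,g$, as maximization over $d$ shows. Summing (8) and using (6) yields (7). □

The lemma applies equally to tails of the sequences. In particular, $\rho(x^n)$ and $\rho(z^n)$ are nonincreasing.

Let $X\subset\mathcal H\setminus S$ be a nonempty set that contains the segment $(P_Sx,x]$ whenever it contains $x$. Examples are $\mathcal H\setminus S$ and $\{0<\rho\le R\}$. Let $\mathcal F$ be a family of hybrid sequences starting in $X$, with at least one from each point of $X$. It may consist of all such sequences, or of those produced by one implementation. Define

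$$q_n=\sup_{z^0\in X}\frac{\rho(z^n)}{\rho(z^0)},\qquad \theta_n=\sup_{\mathcal F}\frac{\rho(x^n)}{\rho(x^0)}.$$

**Theorem 2** *For every $n$,*

$$\frac{q_n-\delta}{1-q_n\delta}\le\theta_n\le\frac{q_n+\delta}{1+q_n\delta}.$$

**Proof.** Write $q=q_n$ and $\alpha=1/(1+q\delta)$. Take a sequence in $\mathcal F$ and put $t=\rho(x^n)/\rho(x^0)$. Start the exact method at

$$z^0=P_Sx^0+\alpha(x^0-P_Sx^0)\in X.$$

Then $\rho(z^0)=\alpha\rho(x^0)$ and $\|x^0-z^0\|=(1-\alpha)\rho(x^0)$. By the triangle inequality and (7),

$$t\le\alpha q+\sqrt{(1-\alpha)^2+\kappa(1-t^2)}. \tag{9}$$

For $\bar t=\alpha(q+\delta)$ we have $1-\bar t^{\,2}=\alpha^2(1-q^2)(1-\delta^2)$. As $1-\alpha=\alpha q\delta$, the square root at $\bar t$ equals $\alpha\delta$, so (9) is an equality there. Its right side is nonincreasing in $t\in[0,1]$. Hence $t\le\bar t$, which is the upper bound.

Since (7) is symmetric in the two sequences, the same argument gives $q_n\le(\theta_n+\delta)/(1+\theta_n\delta)$. This is equivalent to the lower bound. □

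**Remark.** Under the assumption of [16], $q_1\le\mu_0$ on a small punctured ball about the solution, and we recover (4). Theorem 2 replaces $\mu_k$ by the true factor, and charges the tolerance only once for all $n$ steps.

**Remark.** Neither bound can be improved for $n=1$, apart from replacing a negative lower bound by zero. Let $\mathcal H=\mathbb C$ and $c_0T(y)=i\tau y$ with $\tau>0$, so that $q=(1+\tau^2)^{-1/2}$. The error $r^0=\omega d^0$, where $|\omega|\le\delta$, gives

$$y^0=\frac{1-\omega}{1+i\tau-\omega}\,x^0,\qquad x^1=\frac{1-\omega(1-i\tau)}{1+i\tau-\omega}\,x^0 .$$

For $\omega=-sq(1+i\tau)$ with $s\in[-\delta,\delta]$, we get $|x^1/x^0|=|q+s|/(1+qs)$. The classical method takes $y^0$ as its next iterate, and $|y^0|>|x^0|$ when $\omega=i\delta$ and $\tau<2\delta$. So Theorem 2 fails for (2); compare the example in [15].

## 4 Polynomial convergence of the hybrid method without enlargement

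We return to $c_k=1$. Assume that $T$ is linear, $x^0=z^0$ and $\varepsilon_k=0$. By (5), the differences $u^k=x^k-z^k$ and $b^k=d^k-g^k$ satisfy

$$u^0=0,\qquad u^{k+1}=Ju^k+(J-I)r^k,\qquad b^k=(J-I)u^k+Jr^k. \tag{10}$$

The extragradient step thus passes each error through $J-I$, which damps its slowly converging components. On the other hand, past errors can lengthen later steps and so permit new errors. We control this feedback by a gain estimate in a weighted norm, a device from control theory (see [9] for its use in optimization).

For $\gamma\in(0,1)$, define $a_k$ and $w_k$ by

$$(1-\zeta)^{-\gamma}=\sum_{k\ge0}a_k\zeta^k,\qquad w_k=1/a_k .$$

Then $(k+1)a_{k+1}=(k+\gamma)a_k$. Consequently $w_k\le w_{k+1}\le w_k/\gamma$ and $w_k\asymp(k+1)^{1-\gamma}$, where $\asymp$ denotes two-sided bounds up to positive constants.

**Lemma 2** *If $N$ is linear and nonexpansive, then (10) implies, for arbitrary vectors $r^k$,*

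$$w_n\|u^n\|^2+\sum_{k<n}w_k\|b^k\|^2\le\frac1\gamma\sum_{k<n}w_k\|r^k\|^2. \tag{11}$$

**Proof.** We may complexify $\mathcal H$. By the Sz.-Nagy dilation theorem [18], there is a unitary operator $U$ on a larger space such that $N^m=P_{\mathcal H}U^m|_{\mathcal H}$ for all $m\ge0$. Each $u^k$ and $b^k$ is a sum of polynomials in $N$ applied to the errors. It is therefore the projection of the corresponding vector for $U$, and it suffices to treat unitary $N$. By the spectral theorem, it further suffices to treat $\mathcal H=\mathbb C$ and $|N|=1$.

If $N=1$, then $u^k=0$ and $b^k=r^k$, so (11) holds. Otherwise $|J|<1$, $J=N\bar J$ and $|J|^2+|J-1|^2=1$. Set $r^k=0$ for $k\ge n$. Then $\sum_{k\ge n}|b^k|^2=|u^n|^2$, so the left side of (11) is at most $\sum_{k\ge0}w_k|b^k|^2$. By (10), the generating functions satisfy

$$\sum_k b^k\zeta^k=\varphi(\zeta)\sum_k r^k\zeta^k,\qquad \varphi(\zeta)=N\,\frac{\bar J-\zeta}{1-J\zeta}.$$

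It remains to show that multiplication by $\varphi$ has norm at most $\gamma^{-1/2}$ on the space of power series with $\|f\|^2=\sum w_k|f_k|^2$.

This space has the reproducing kernel $K(\zeta,\xi)=(1-\zeta\bar\xi)^{-\gamma}$ on the unit disc. By the standard multiplier criterion [1], multiplication by $\psi$ has norm at most $\gamma^{-1/2}$ if and only if the kernel

$$\big(\gamma^{-1}-\psi(\zeta)\overline{\psi(\xi)}\big)K(\zeta,\xi)$$

is positive semidefinite. This holds for $\psi(\zeta)=\zeta$, because $w_{k+1}\le w_k/\gamma$. Since $\varphi$ maps the disc to itself, the kernel

$$\big(\gamma^{-1}-\varphi(\zeta)\overline{\varphi(\xi)}\big)K(\varphi(\zeta),\varphi(\xi))$$

is also positive semidefinite. The identity

$$1-\varphi(\zeta)\overline{\varphi(\xi)}=\frac{(1-|J|^2)(1-\zeta\bar\xi)}{(1-J\zeta)\overline{(1-J\xi)}}$$

gives the familiar Möbius invariance

$$K(\zeta,\xi)=\chi(\zeta)K(\varphi(\zeta),\varphi(\xi))\overline{\chi(\xi)},\qquad \chi(\zeta)=(1-|J|^2)^{\gamma/2}(1-J\zeta)^{-\gamma}.$$

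Multiplying a kernel by $\chi(\zeta)\overline{\chi(\xi)}$ preserves positive semidefiniteness. Hence the criterion holds for $\psi=\varphi$. □

**Theorem 3** *Let $c_k=1$ and $p_0=(1-\delta^2)/2$.*

*(a) Suppose that $T$ is linear and $\rho(z^n)=O(n^{-p})$, where $p>0$ and $p\ne p_0$. Then every sequence satisfying (3) with $x^0=z^0$ and $\varepsilon_k=0$ obeys*

$$\rho(x^n)=O\big(n^{-\min\{p,p_0\}}\big).$$

*(b) On an infinite-dimensional space there are a linear $T$ and such a sequence for which $z^1\in S$ and $\rho(x^n)\asymp n^{-p_0}$.*

**Proof.** (a) Put $G_n(\beta)=\sum_{k<n}(k+1)^\beta\|g^k\|^2$ for $\beta>0$. By (6), $\sum_{k\ge m}\|g^k\|^2=O(m^{-2p})$. Summation over dyadic blocks shows that $G_n(\beta)$ is bounded if $\beta<2p$, and is $O(n^{\beta-2p})$ if $\beta>2p$.

For $0<\beta\le2p_0$, Lemma 2 with $\gamma=1-\beta$ gives

$$w_n\|u^n\|^2+\sum_{k<n}w_k\|d^k-g^k\|^2\le\frac{\delta^2}{\gamma}\sum_{k<n}w_k\|d^k\|^2. \tag{12}$$

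If $\beta<2p_0$, then $\delta^2<\gamma$, and the triangle inequality yields

$$\sum_{k<n}w_k\|d^k\|^2\le(1-\delta/\sqrt\gamma)^{-2}\sum_{k<n}w_k\|g^k\|^2 .$$

Together with (12), this shows that

$$n^\beta\|u^n\|^2+\sum_{k<n}(k+1)^\beta\|d^k\|^2=O(G_n(\beta)),\qquad 0<\beta<2p_0. \tag{13}$$

If $p<p_0$, choosing $\beta\in(2p,2p_0)$ gives $\|u^n\|=O(n^{-p})$.

If $p>p_0$, take $\beta=2p_0$, so that $\gamma=\delta^2$, and let $0<\eta<\min\{\beta,2p-\beta\}$. By (12) and the Cauchy–Schwarz inequality,

$$w_n\|u^n\|^2\le2\sum_{k<n}w_k\|d^k\|\|g^k\|\le C\Big(\sum_{k<n}(k+1)^{\beta-\eta}\|d^k\|^2\Big)^{1/2}G_n(\beta+\eta)^{1/2}.$$

The right side is bounded, by (13) and the choice of $\eta$. Thus $\|u^n\|=O(n^{-p_0})$. In both cases the claim follows from $\rho(x^n)\le\rho(z^n)+\|u^n\|$.

(b) Let $\gamma=\delta^2$. Let $E$ be the space of complex functions on $(0,1)$ that are square integrable for

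$$d\nu=s^{-1/2}(1-s)^{\gamma-1}\,ds,$$

regarded as a real Hilbert space. The function $j(s)=s+i\sqrt{s(1-s)}$ satisfies

$$|j|^2=s,\qquad |j-1|^2=1-s,\qquad |2j-1|=1,\qquad j^2=s(2j-1).$$

On $\mathcal H=\mathbb R\times E$ put $J(t,f)=(0,jf)$. Then $N$ is an isometry and $S=\{0\}$. Take $x^0=(L,0)$, so that $z^1=0$, and use the errors $r^k=(0,a_kj^k)$ in (5). Induction gives, for $k\ge1$,

$$x^k=\Big(0,\ \frac{ka_k}{\gamma}(j-1)j^{k-1}\Big),\qquad d^k=\Big(0,\ \frac{a_k}{\gamma}\,j^{k-1}(2j-1)\big((k+\gamma)s-k\big)\Big).$$

The moments $M_k=\int s^k\,d\nu=\mathrm B(k+\frac12,\gamma)$ satisfy $M_{k+1}/M_k=(k+\frac12)/(k+\gamma+\frac12)$. Since $\|r^k\|^2=a_k^2M_k$, we obtain for $k\ge1$

$$\begin{aligned}\frac{\delta^2\|d^k\|^2}{\|r^k\|^2}&=\frac{(k+\gamma)^2M_{k+1}-2k(k+\gamma)M_k+k^2M_{k-1}}{\gamma M_k}\\&=\gamma-\frac{(k+\gamma)^2}{k+\gamma+\frac12}+\frac{k^2}{k-\frac12}\\&=1+\frac1{4k-2}-\frac1{4k+4\gamma+2}>1.\end{aligned} \tag{14}$$

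These steps are therefore admissible. The step $k=0$ is admissible for large $L$, because $\|d^0\|\ge L$. Finally,

$$\|x^n\|^2=\gamma^{-2}n^2a_n^2\,\mathrm B(n-\tfrac12,\gamma+1)\asymp n^{2\gamma}n^{-\gamma-1}=n^{-2p_0}.\qquad\square$$

**Remark.** The same order occurs for a bounded single-valued operator. Restrict $\nu$ to $(\frac12,1)$ and put $J(t,f)=(t/2,jf)$, so that $z^n=2^{-n}z^0$. The restriction changes the integrals in (14) by exponentially small amounts, while the margin there is of order $k^{-2}$. So all but finitely many steps remain admissible, and a large $L$ takes care of the others.

## 5 Logarithmic convergence of the hybrid method with enlargement

We keep $T$ linear and $c_k=1$, but now allow $\varepsilon_k>0$. We shall see that reducing the distance by a further factor $\delta$ may require roughly squaring the number of iterations.

First we describe $T^\varepsilon$ in terms of $N$. Given $y$ and $v$, put $h=y-J(y+v)$. Parametrize the points $(y',v')$ of the graph of $T$ by $y'+v'=y+v-2w$, with $w\in\mathcal H$. Polarization gives $\langle v-v',y-y'\rangle=\|w\|^2-\|Nw+h\|^2$. Hence

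$$v\in T^\varepsilon(y)\iff\|Nw+h\|^2\le\|w\|^2+\varepsilon\quad\text{for all }w. \tag{15}$$

With $h^k=y^k-J(y^k+v^k)$, the hybrid step becomes

$$x^{k+1}=Jx^k+f^k,\qquad f^k=(J-I)r^k+h^k. \tag{16}$$

We will use the following elementary bound, whose last inequality follows by induction:

$$\sigma_m:=4^{-m}\sum_{i=0}^m\binom mi^2=4^{-m}\binom{2m}m\le\frac1{\sqrt{m+1}}.$$

Our example is built from the right shift $V$ on $\ell^2$. Let $e$ be the first basis vector and $J_V=(I+V)/2$. Then $e$ is orthogonal to the range of $V$, and $\|J_V^me\|^2=\sigma_m$.

**Lemma 3** *Let $\lambda_0\ge\lambda_1\ge\cdots\ge0$, with $\lambda_k=0$ for $k\ge m$, and let $l\ge2m\geq 2$. Define*

$$u^0=0,\quad u^{k+1}=J_Vu^k+\lambda_ke,\quad \Delta^k=u^{k+1}-u^k,\quad A=2\sum_k\lambda_k^2,\quad B=8\lambda_0^2\sqrt l .$$

*For $k\ge m$, the numbers $\|\Delta^k\|^2$ are nonincreasing and equal $\|u^k\|^2-\|u^{k+1}\|^2$. Moreover, for every $m'\ge1$,*

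$$A-B\le\|u^l\|^2\le A,\qquad \|\Delta^l\|^2\le\frac{6\lambda_0^2}{\sqrt l},\qquad \|u^{l+m'}\|^2\le\frac{mA}{2\sqrt{m'}}. \tag{17}$$

**Proof.** The parallelogram law for $u^k$ and $Vu^k+2\lambda_ke$ gives

$$\|u^{k+1}\|^2+\|\Delta^k\|^2=\|u^k\|^2+2\lambda_k^2. \tag{18}$$

For $k\ge m$ we also have $\Delta^{k+1}=J_V\Delta^k$, which proves the first assertion. With $\lambda_{-1}=0$,

$$\Delta^k=\sum_{i\le\min\{k,m\}}(\lambda_i-\lambda_{i-1})J_V^{k-i}e,\qquad \sum_i|\lambda_i-\lambda_{i-1}|=2\lambda_0 .$$

Minkowski's inequality yields

$$\sum_{k<l}\|\Delta^k\|^2\le4\lambda_0^2\sum_{k<l}\sigma_k\le B.$$

Summing (18) now gives the first part of (17). In the formula for $\Delta^l$ all powers of $J_V$ are at least $l/2$, so $\|\Delta^l\|^2\le4\lambda_0^2\sqrt{2/l}$. This gives the second part. Finally, $u^{l+m'}=\sum_{i<m}\lambda_iJ_V^{l+m'-1-i}e$, and all powers here are at least $m'$. The third part follows because $(\sum_i\lambda_i)^2\le mA/2$. □

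**Theorem 4** *Let $c_k=1$ and $p_1=\log_2(1/\delta)$.*

*(a) Suppose that $T$ is linear and $\rho(z^n)=O((\log n)^{-p})$, where $p>0$ and $p\ne p_1$. Then every sequence satisfying (3) with $x^0=z^0$ obeys*

$$\rho(x^n)=O\big((\log n)^{-\min\{p,p_1\}}\big).$$

*(b) On an infinite-dimensional space there are a linear $T$ and such a sequence, with all $r^k=0$, for which $z^1\in S$ and $\rho(x^n)\asymp(\log n)^{-p_1}$.*

**Proof.** (a) By (15) and homogeneity,

$$\|Nw+\lambda h^k\|^2\le\|w\|^2+\lambda^2\varepsilon_k\qquad(w\in\mathcal H,\ \lambda\in\mathbb R).$$

Induction on $m$, using Horner's scheme, gives

$$\Big\|\sum_{i=0}^m\lambda_iN^ih^k\Big\|^2\le\varepsilon_k\sum_{i=0}^m\lambda_i^2$$

for all real coefficients. In particular, $\|J^mh^k\|^2\le\varepsilon_k\sigma_m$.

The steps of the exact sequence starting at a vector $r$ have nonincreasing lengths. By (6), their squares sum to at most $\|r\|^2$. Hence

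$$\|J^m(J-I)r\|\le\|r\|/\sqrt{m+1}. \tag{19}$$

Combining the two estimates with (3), we get $\|J^mf^k\|\le2\delta\|d^k\|(m+1)^{-1/4}$. For $m<n$, relations (16) and (6) and the Cauchy–Schwarz inequality then give

$$\|J^{n-m}x^m-z^n\|=\Big\|\sum_{k<m}J^{n-1-k}f^k\Big\|\le2\sqrt\kappa\,\rho(x^0)\frac{\sqrt m}{(n-m)^{1/4}}. \tag{20}$$

Next apply (7) to the hybrid and exact sequences starting at $x^m$:

$$\rho(x^n)\le\rho(J^{n-m}x^m)+\sqrt{\kappa\big(\rho(x^m)^2-\rho(x^n)^2\big)} .$$

Either $\rho(x^n)\le\delta\rho(x^m)$, or the square root is at most $\delta\rho(x^m)$. In both cases, by (20),

$$\rho(x^n)\le\delta\rho(x^m)+\rho(z^n)+2\sqrt\kappa\,\rho(x^0)\frac{\sqrt m}{(n-m)^{1/4}}. \tag{21}$$

Choose an integer $Q\ge2^{4p}$ and put $n_i=Q^{2^{i+1}-i-2}$. Then $n_{i+1}=Q^{i+1}n_i^2$ and $\log n_i\asymp2^i$ for $i\ge1$. With $m=n_i$ and $n=n_{i+1}$, inequality (21) becomes

$$\rho(x^{n_{i+1}})\le2^{-p_1}\rho(x^{n_i})+C\,2^{-pi}.$$

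Since $p\ne p_1$, it follows that $\rho(x^{n_i})=O(2^{-i\min\{p,p_1\}})$. Monotonicity of $\rho(x^n)$ completes the proof of (a).

(b) Let $\mathcal H$ be the Hilbert sum of $\mathbb R$ and of copies $E_0,E_1,\dots$ of $\ell^2$. Take

$$N=(-1)\oplus V\oplus V\oplus\cdots,\qquad x^0=(\sqrt2/\delta,0,0,\dots).$$

Then $S=\{0\}$ and $z^1=0$. At each iteration we choose a multiple $h^k$ of $e$ in one of the copies, and set

$$x^{k+1}=y^k=Jx^k+h^k,\qquad v^k=x^k-y^k .$$

Thus $r^k=0$. Since $h^k$ is orthogonal to the range of $N$, condition (15) holds with $\varepsilon_k=\|h^k\|^2$. The step is therefore admissible provided that

$$2\|h^k\|^2\le\delta^2\|x^{k+1}-x^k\|^2. \tag{22}$$

The motion in each copy will supply the tolerance for the errors placed in the next one.

For $i\ge1$, put

$$m_i=2^{2^{i+4}-2i-4},\qquad l_i=2^{2^{i+4}+6},\qquad t_1=1,\qquad t_{i+1}=t_i+l_i .$$

Then $l_i\ge2m_i$, and

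$$\frac{m_i}{2\sqrt{m_{i+1}}}=2^{-i-2},\qquad \sqrt{l_{i+1}}=\frac{l_i}8,\qquad \frac{4\sqrt{l_1}}{m_1}=\frac1{32}. \tag{23}$$

Let $h^0=e\in E_0$, which satisfies (22) by the choice of $x^0$. For $0\le k<l_i$, let $h^{t_i+k}=\lambda_{i,k}e\in E_i$, where $\lambda_{i,k}=0$ for $k\ge m_i$. The remaining coefficients are chosen below, and are nonincreasing in $k$. The $E_i$-component of $x^{t_i+k}$ is then the vector $u_i^k$ of Lemma 3, applied with $m=m_i$ and $l=l_i$. We write $\Delta_i^k$, $A_i$, $B_i$ for the other quantities in that lemma.

At iteration $k\ge1$ the $E_0$-component moves by $(J_V-I)J_V^{k-1}e\ne0$. So we can take $\lambda_{1,k}$, for $k<m_1$, to be a positive constant small enough for (22). By (23), $B_1=A_1/32$. Recursively, set

$$\lambda_{i+1,k}=\frac{\delta}{\sqrt2}\,\|\Delta_i^{l_i+k}\|,\qquad 0\le k<m_{i+1}.$$

These numbers are nonincreasing by Lemma 3. They satisfy (22), because $\Delta_i^{l_i+k}$ is the $E_i$-component of the step at iteration $t_{i+1}+k$. This completes the construction.

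By Lemma 3,

$$A_{i+1}=\delta^2\big(\|u_i^{l_i}\|^2-\|u_i^{l_i+m_{i+1}}\|^2\big),\qquad \lambda_{i+1,0}^2\le3\delta^2\lambda_{i,0}^2/\sqrt{l_i}.$$

Put $\hat A_i=\delta^{2-2i}A_i$ and $\hat B_i=\delta^{2-2i}B_i$. From (17) and (23),

$$\hat A_i-\hat B_i-2^{-i-2}\hat A_i\le\hat A_{i+1}\le\hat A_i,\qquad \hat B_{i+1}\le\tfrac38\hat B_i .$$

Hence $\hat A_i\le A_1$ and $\sum_i\hat B_i\le A_1/20$. Summing the losses, we find

$$\hat A_i-\hat B_i\ge\big(1-\tfrac14-\tfrac1{20}\big)A_1\ge A_1/2 .$$

Therefore

$$\|x^{t_{i+1}}\|^2\ge\|u_i^{l_i}\|^2\ge A_i-B_i\ge\delta^{2i-2}A_1/2 .$$

If $i\ge2$ and $t_i\le n\le t_{i+1}$, then $\log_2n\ge\log_2l_{i-1}\ge2^i$, so $\delta^i\ge(\log_2n)^{-p_1}$. Consequently,

$$\rho(x^n)\ge\|x^{t_{i+1}}\|\ge\sqrt{A_1/2}\;(\log_2n)^{-p_1}.$$

Part (a) gives the matching upper bound. □

**Remark.** Any finite part of this example involves finitely many coordinates. Compressing $N$ to them preserves (15) and those iterates. So the order in Theorem 4 cannot be improved for matrices either, if the constant is to be independent of the matrix and its size.

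## 6 Concluding remarks

The results take a simple form under the usual source condition. Let $T$ be linear, let $c_k$ be constant, and suppose that $x^0-x^*$ lies in the range of $T$ for some $x^*\in S$. This range equals that of $I-J$, so (19) gives the rate $O(n^{-1/2})$ for the exact method. The starting points in Theorems 1(a), 3(b) and 4(b) all satisfy the condition. Under it, therefore, the classical method has no guaranteed rate. The sharp guaranteed order of the hybrid method is $n^{-(1-\delta^2)/2}$ without enlargement, and $(\log n)^{-\log_2(1/\delta)}$ with it.

These lower bounds describe what the error criteria permit. A particular implementation may produce more favorable errors. We have not determined the exact order at the critical values $p=p_0$ and $p=p_1$, where the theorems give every smaller exponent. The operator in Theorem 4(b) is unbounded and nonsymmetric, and we do not claim that its exponent is optimal among bounded operators or among subdifferentials.
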